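\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{Matching Alphabet-Size Bounds for the\\ Classical-Quantum Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical-quantum information bottleneck, classical data $X$ is compressed into a classical variable $W$ that should stay correlated with a quantum system $Y$ of dimension $d$. Hirche and Winter showed that the optimum can be approximated with an alphabet for $W$ that depends only on $d$ and on the accuracy. We ask how large this alphabet has to be. Let $N$ be the least size that loses at most $\Delta$ nats for every source and every rate. We show that $\ln N$ equals $d^2\ln(1+e^{-\Delta}/\Delta)$ up to absolute constant factors for all $0<\Delta\le\ln d-1$, and we find the exact constants at both ends of this range. If $\Delta\to0$ and $d\to\infty$, then $N=((1+o(1))/\Delta)^{(d^2-1)/2}$. If $\Delta\to\infty$ and $\ln d-\Delta\to\infty$, then $\ln N=(1+o(1))\,d^2e^{-\Delta-1}/\Delta$.

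Finally, we show that a quantum system $W$ still needs dimension at least $(c/\Delta)^{(d^2-1)/2}$ in the worst case, for an absolute constant $c>0$.
\end{abstract}

\section{Introduction}
Consider a state $\rho_{XY}=\sum_x p(x)\proj{x}\otimes\rho_x$, in which the data $X$ has a finite but arbitrarily large alphabet and the label $Y$ is a quantum system of dimension $d\ge2$. The information bottleneck \cite{TPB}, whose quantum versions were developed in \cite{GS,DHW}, asks how much information about $Y$ survives in a description $W$ of $X$ of limited rate. For classical $W$ the answer is the function
\[
 I_{XY}(R):=\max\{I(Y:W)\;:\;P_{W|X}\text{ with } I(X:W)\le R\}.
\]
We write $I_{XY}(R,N)$ for the same maximum over $W$ with at most $N$ values. Logarithms are natural, and all constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Hirche and Winter \cite{HW} proved that $(3/\epsilon)^{2d^2}$ values suffice to make the difference between the two functions at most $2\epsilon\ln d+g(2\epsilon)$, where
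\[
 g(x):=(1+x)\ln(1+x)-x\ln x .
\]
Their proof combines a net in trace distance with a continuity bound. To measure how far it can be improved, define
\[
 N(d,\Delta):=\min\{N:\ I_{XY}(R)\le I_{XY}(R,N)+\Delta\ \text{ for all such }\rho_{XY}\text{ and all }R\ge0\}.
\]
Only $\Delta<\ln d$ is of interest, because $I(X:Y)\le\ln d$.

For a classical label the corresponding problem is that of channel degrading. There the worst loss with $N$ symbols decays as $N^{-2/(d-1)}$, by work of Tal \cite{Tal} and of Kartowsky and Tal \cite{KT}. The related covering numbers of the probability simplex in relative entropy were studied by Tang \cite{Tang} and by Compton \emph{et al.} \cite{CLMQZ}. At the other extreme, when data and bottleneck are both quantum, no dimension depending only on $d$ and the accuracy suffices \cite{WCDHW,SZ}. For classical data and a quantum label, the recent account in \cite{WCDHW} retains the exponent $2d^2$ of \cite{HW}, and we know of no lower bound on $N(d,\Delta)$ beyond the classical ones. In this paper we
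\begin{enumerate}
\item show that $N(d,\Delta)=((1+o(1))/\Delta)^{(d^2-1)/2}$ when $\Delta\to0$ and $d\to\infty$, at arbitrary relative speeds (Theorem~\ref{thm:fine});
\item show that $\ln N(d,\Delta)=(1+o(1))\,d^2e^{-\Delta-1}/\Delta$ when $\Delta\to\infty$ and $\ln d-\Delta\to\infty$ (Theorem~\ref{thm:coarse}); and
\item determine $\ln N(d,\Delta)$ up to a constant factor for all $0<\Delta\le\ln d-1$ (Corollary~\ref{cor:order}).
\end{enumerate}
We work directly with the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. The first result rests on two exact matrix integrals, one for the code and one for the source.

The bottleneck variable is classical until Section~\ref{sec:quantum}, where we show that a quantum $W$ cannot improve the exponent $(d^2-1)/2$.

\section{Approximation via random states}
\label{sec:random}
We look for a random state $\sigma$ that is close to any given $\rho$ with a probability that is not too small. Two classical identities will be used repeatedly. Write $V(x)=\prod_{i<j}(x_j-x_i)$ and $c_d=\prod_{j=0}^{d-1}j!$, so that $\ln c_d=\frac12d^2\ln d-\frac34d^2+O(d)$. Functions of vectors are taken entrywise. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that for Hermitian $A,B$ with simple spectra $a,b$ and a Haar unitary $U$,
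\begin{equation}\label{eq:hciz}
 \EE\, e^{\tr AUBU^\dagger}=c_d\,\frac{\det[e^{a_ib_j}]}{V(a)V(b)} .
\end{equation}
Andr\'eief's identity, valid for integrals and for sums, is
\begin{equation}\label{eq:andreief}
 \int_{x_1<\dots<x_d}\det[f_j(x_i)]\,\det[h_j(x_i)]\,\dd x=\det\Bigl[\int f_ih_j\Bigr].
\end{equation}

Let $S$ be a positive matrix with Haar eigenvectors and with eigenvalue density proportional to
\[
 V(s)\,V(\ln s)\prod_i s_i^{-1/2}e^{-s_i},\qquad 0<s_1<\dots<s_d .
\]
The state $\sigma=S/\tr S$ follows the Bogoliubov--Kubo--Mori (BKM) ensemble, studied by Miller \cite{Miller}. The next lemma shows that its relative entropy from a fixed state splits into a classical part and an independent part that does not depend on that state.

\begin{lemma}\label{lem:bkm}
Let $\rho$ be a state with spectrum $p$, and let $\sigma$ be drawn from the BKM ensemble. Then $D(\rho\|\sigma)$ has the same distribution as
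\[
 D(p\|q)-\ln B,
\]
where $q\sim\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ and $B\sim\mathrm{Beta}(\frac d2,\frac{d^2-d}2)$ are independent.
\end{lemma}
\begin{IEEEproof}
Let $T\ge0$ have simple spectrum $t$. In the average of $e^{\tr T\ln S}$, formula (\ref{eq:hciz}) cancels the factor $V(\ln s)$ of the density. By (\ref{eq:andreief}) the average is therefore a constant multiple of
\[
 \frac1{V(t)}\det\Bigl[\int_0^\infty s^{t_j}s^{i-1}s^{-1/2}e^{-s}\dd s\Bigr]
 =\frac{\det[\Gamma(t_j+i-\frac12)]}{V(t)}=\prod_j\Gamma(t_j+\tfrac12).
\]
The last step holds because $\Gamma(t+i-\frac12)/\Gamma(t+\frac12)$ is a monic polynomial of degree $i-1$. The result extends to all $T\ge0$ by continuity, and $T=0$ fixes the constant.

By homogeneity of the density, $\tr S$ is independent of $\sigma$ and has the Gamma distribution with shape $d^2/2$. Taking $T=n\rho$ gives, for all real $n\ge0$,
\[
 \EE\,e^{n\tr\rho\ln\sigma}
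 =\frac{\Gamma(d^2/2)}{\Gamma(n+d^2/2)}\prod_j\frac{\Gamma(np_j+\frac12)}{\Gamma(\frac12)}
 =\EE B^n\cdot\EE\prod_jq_j^{np_j}.
\]
After multiplication by $e^{nH(p)}$, this says that the two nonnegative random variables have the same Laplace transform.
\end{IEEEproof}

\medskip
The factorization in this proof is an instance of a known property of polynomial ensembles of derivative type \cite{KR}. The resulting formula is a matrix version of the Krichevsky--Trofimov mixture \cite{KrT}. Its use here is that it bounds the probability of a ball uniformly, even around singular states.

\begin{corollary}\label{cor:ball}
For the BKM ensemble, every state $\rho$ and every $u>0$,
\[
 \Pr\{D(\rho\|\sigma)\le u\}\ge e^{-O(d\ln d)}\,(1-e^{-u})^{(d^2-1)/2}.
\]
\end{corollary}
\begin{IEEEproof}
Since $d/2\ge1$, the variable $B$ stochastically dominates $\mathrm{Beta}(1,\frac{d^2-d}2)$. Together with concavity of $1-e^{-u}$, this gives
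\[
 \Pr\{-\ln B\le(1-\tfrac1d)u\}\ge\bigl[(1-\tfrac1d)(1-e^{-u})\bigr]^{(d^2-d)/2}.
\]
Next write $q_i=G_i^2/\sum_jG_j^2$, where the $G_i$ are absolute values of independent standard real Gaussians. Let $p_d$ be the largest entry of $p$, and put $h=\sqrt{1-e^{-u}}/(2d)$. Consider the event
\[
 \tfrac12\le G_d\le1,\qquad 0< G_i/G_d-\sqrt{p_i/p_d}\le h\quad(i<d).
\]
Given $G_d$, it confines each other $G_i$ to a subinterval of $[0,2]$ of length at least $h/2$. Its probability is thus at least $e^{-O(d)}h^{d-1}$. On this event the vector $m_i=p_dG_i^2/G_d^2$ is a multiple of $q$ with $0\le\sqrt{m_i}-\sqrt{p_i}\le h$. Hence
\[
 D(p\|q)\le\sum_i\Bigl(p_i\ln\frac{p_i}{m_i}-p_i+m_i\Bigr)\le\sum_i\frac{(m_i-p_i)^2}{m_i}\le4dh^2\le\frac ud .
\]
By Lemma~\ref{lem:bkm} we may multiply the two probabilities.
\end{IEEEproof}

\medskip
For large radii it is better to describe only the eigenvectors with large eigenvalues, and each of them only roughly.

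\begin{lemma}\label{lem:spikes}
For every $u\ge1$ there is a random invertible state $\sigma$ such that, for every state $\rho$,
\[
 \Pr\Bigl\{D(\rho\|\sigma)\le u+\frac2u\Bigr\}\ge\exp\Bigl(-\frac{d^2e^{-u-1}}{u-\ln u}-O(\ln^2d)\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Choose uniformly a multiset $\{r_i\}$ of at most $d$ powers of two from $(1/d,1]$. There are $e^{O(\ln^2d)}$ choices. Draw independent uniform unit vectors $\phi_i$, and set
\[
 S=\frac{\one}{d}+\frac1u\sum_ir_i\proj{\phi_i},\qquad \sigma=\frac S{\tr S}.
\]
Let $\rho=\sum_ip_i\proj{e_i}$ and $L_i=\ln(dp_i)$, and call $i$ heavy if $L_i>u$. Condition on the multiset consisting of the heavy $p_i$, each rounded up to a power of two, and index it accordingly. Then $\ln\tr S\le2/u$.

Operator monotonicity of the logarithm gives $\ln(dS)\ge0$. For heavy $i$ it also lets us drop all rank-one terms but the $i$th, so that
\[
 \langle e_i|\ln(dS)|e_i\rangle\ge|\langle e_i|\phi_i\rangle|^2\ln(1+dr_i/u)\ge|\langle e_i|\phi_i\rangle|^2(L_i-\ln u).
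\]
Suppose that $|\langle e_i|\phi_i\rangle|^2\ge(L_i-u)/(L_i-\ln u)$ for all heavy $i$. Then
\[
 D(\rho\|\sigma)=\sum_ip_i\bigl(L_i-\langle e_i|\ln(dS)|e_i\rangle\bigr)+\ln\tr S\le u+\frac2u .
\]
A squared overlap exceeds $c$ with probability $(1-c)^{d-1}$. Our supposition therefore has probability
\[
 \prod_{i\text{ heavy}}\Bigl(1+\frac{L_i-u}{u-\ln u}\Bigr)^{-(d-1)}\ge\exp\Bigl(-\frac{d}{u-\ln u}\sum_{i\text{ heavy}}(L_i-u)\Bigr).
\]
Finally, $L_i-u\le e^{L_i-u-1}=dp_ie^{-u-1}$, so the sum is at most $de^{-u-1}$.
\end{IEEEproof}

\section{Ensembles that are hard to approximate}
\label{sec:hard}
For the converse we need random states $\rho$ that are rarely close to any fixed $\sigma$, in the sense that $\sup_\sigma\EE\,e^{-nD(\rho\|\sigma)}$ is small. Replacing $\sigma$ by $(1-\epsilon)\sigma+\epsilon\one/d$ increases the relative entropy by at most $-\ln(1-\epsilon)$. By this and continuity, it suffices to consider invertible $\sigma$ with simple spectrum. We begin with the counterpart of Lemma~\ref{lem:spikes}.

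\begin{lemma}\label{lem:flat}
Let $\rho=\Pi/k$, where $\Pi$ is a uniformly random projector of rank $k\ge1$. Put $L=\ln(d/k)$ and $n=dk/(L+1)$. Then $\EE\,e^{-nD(\rho\|\sigma)}\le e^{-nL}$ for every state $\sigma$.
\end{lemma}
\begin{IEEEproof}
Let $A=\ln(d\sigma)$ have eigenvalues $x_j$, so that $\sum_j(e^{x_j}-1)=0$, and put $t=1/(L+1)$. Since $D(\rho\|\sigma)=L-\frac1k\tr\Pi A$, we must show that $\EE\,e^{td\tr\Pi A}\le1$. With $A_0=\min(A,L)$ we have
\[
 \tr\Pi A\le\tr\Pi A_0+\sum_j(x_j-L)_+ .
\]
For the first term we use a standard Gaussian comparison, cf.~\cite{BHLSW}. Let $\Pi$ project onto the range of a $d\times k$ matrix $G$ of independent standard complex Gaussians. Unitary invariance gives $\EE[GG^\dagger|\Pi]=d\,\Pi$, and Jensen's inequality yields
\[
 \EE\,e^{td\tr\Pi A_0}\le\EE\,e^{t\tr GG^\dagger A_0}=\det(\one-tA_0)^{-k}.
\]
Therefore $\ln\EE\,e^{td\tr\Pi A}\le tk\sum_jf(x_j)$, where
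\[
 f(x)=-\frac1t\ln\bigl(1-t\min(x,L)\bigr)+e^L(x-L)_+ .
\]
It remains to check that $f(x)\le e^x-1$. Both sides vanish at $0$. For $x<0$ we have $f'(x)=1/(1+t|x|)\ge e^x$. On $[0,L]$ the function $x+\ln(1-tx)$ is concave and nonnegative at both endpoints, so $f'(x)\le e^x$ for $0<x<L$. For $x>L$ we have $f'(x)=e^L\le e^x$.
\end{IEEEproof}

\medskip
For small errors a flat spectrum has too few parameters. The counterpart of Corollary~\ref{cor:ball} is a version of the BKM ensemble with a discrete spectrum, smoothed near the singular states. To state it, define
\begin{equation}\label{eq:Lambda}
 \Lambda:=\frac{d^2-1}2\ln\frac1{1-e^{-\Delta}},\qquad
 \eta(\Delta):=\begin{cases}
 \min\Bigl\{\frac{1+\Delta}2,\ g\Bigl(\frac{2}{\ln(1/(2\Delta))}\Bigr)\Bigr\}&\text{if }\Delta\le\frac16,\\[1mm]
 \frac{1+\Delta}2&\text{otherwise.}\end{cases}
\end{equation}
Note that $\eta(\Delta)\to0$ as $\Delta\to0$.

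\begin{lemma}\label{lem:hard}
For every $0<\Delta\le\ln d$ there are $n>0$ and a random state $\rho$ such that, for every state $\sigma$,
\[
 \EE\,e^{-nD(\rho\|\sigma)}\le\exp\bigl(-n\Delta-\Lambda+d^2\eta(\Delta)+O(d\ln d)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the ensemble.} Let $\nu$ be the measure $V(\ln a)\prod_ja_j^{-1/2}\dd a$ on $0<a_1<\dots<a_d$. For integer vectors $0\le\ell_1<\dots<\ell_d$ define
\[
 w(\ell)=V(\ell)\int_{a_d<1}\bigl|\det[(1-a_j)^{\ell_i}]\bigr|\,\nu(\dd a),\qquad
 T_\ell=U\diag(\ell_i+\tfrac12)U^\dagger,
\]
with $U$ a Haar unitary. By (\ref{eq:hciz}), the determinants below have constant sign on these ordered domains, so (\ref{eq:andreief}) can be applied inside the absolute values.

Let $S>0$ have eigenvalues $s_1<\dots<s_d$. Apply (\ref{eq:hciz}), and then (\ref{eq:andreief}) to the sum over $\ell$, using $\sum_{m\ge0}s^m(1-a)^m/m!=e^se^{-sa}$. This gives
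\[
 \sum_\ell\frac{w(\ell)}{\prod_i\ell_i!}\,\EE\,e^{\tr T_\ell\ln S}
 =\frac{c_d\,e^{\tr S}\prod_i\sqrt{s_i}}{V(\ln s)}\int_{a_d<1}\bigl|\det[e^{-s_ia_j}]\bigr|\,\nu(\dd a).
\]
Dropping the restriction $a_d<1$ can only increase the integral, and makes it computable. Indeed, $\int_0^\infty e^{-sa}(\ln a)^ja^{-1/2}\dd a$ equals $s^{-1/2}$ times a polynomial of degree $j$ in $\ln s$ with leading coefficient $\pm\sqrt\pi$. By (\ref{eq:andreief}) the unrestricted integral is thus $\pi^{d/2}V(\ln s)\prod_is_i^{-1/2}$. We obtain a bound that is independent of $S$:
\begin{equation}\label{eq:dual}
 \sum_\ell\frac{w(\ell)}{\prod_i\ell_i!}\,\EE\,e^{\tr T_\ell\ln S-\tr S}\le c_d\,\pi^{d/2}.
\end{equation}

Let $Z_r$ be the sum of $w(\ell)$ over all $\ell$ with $\sum_i\ell_i=r$. If $Z_r>0$, draw such an $\ell$ with probability $w(\ell)/Z_r$, and set $n=r+d/2$ and $\rho=T_\ell/n$. For $S=n\sigma$ and $t_i=\ell_i+\frac12$, the exponent in (\ref{eq:dual}) is $\sum_it_i\ln(t_i/e)-nD(\rho\|\sigma)$. Stirling's formula gives $\ell_i!=O((t_i/e)^{t_i})$. Keeping only the terms of (\ref{eq:dual}) with $\sum_i\ell_i=r$, we get
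\begin{equation}\label{eq:Zr}
 \EE\,e^{-nD(\rho\|\sigma)}\le e^{O(d)}c_d/Z_r .
\end{equation}

\emph{Step 2: the choice of $r$.} Let $z=e^{-(1+1/d)\Delta}$ and $q_j=z(1-a_j)$. Write $V(\ell)=c_d\det[\binom{\ell_i}{j-1}]$ and use $\sum_m\binom mkq^m=q^k/(1-q)^{k+1}$. Then (\ref{eq:andreief}) gives
\[
 \sum_rZ_rz^r=c_d\int_{a_d<1}\Bigl|V\Bigl(\frac q{1-q}\Bigr)\Bigr|\prod_j\frac1{1-q_j}\,\nu(\dd a).
\]
Substitute $a_j=\frac{1-z}ze^{x_j}$, and write $y_j=y(x_j)$ with $y(x)=e^x/(1+e^x)$. Since $1/(1-q_j)=(1-y_j)/(1-z)$, the right side becomes $c_d(1-z)^{-d^2/2}z^{-d/2}J$, where
\[
 J=\int_{x_1<\dots<x_d<K}V(x)V(y)\prod_j\sqrt{y_j(1-y_j)}\;\dd x,\qquad K=\ln\frac z{1-z}.
\]
The number $(1-e^{-\Delta/d})\sum_rZ_rz^r$ is a weighted average of the numbers $Z_re^{-r\Delta}$, so we can fix $r$ for which $Z_re^{-r\Delta}$ is at least as large. We have $z^{-d/2}\ge e^{d\Delta/2}$, and concavity gives
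\[
 1-e^{-\Delta/d}\ge\tfrac1d(1-e^{-\Delta}),\qquad 1-z\le(1+\tfrac1d)(1-e^{-\Delta}).
\]
Hence $Z_re^{-n\Delta}\ge c_dJe^{\Lambda-O(d)}$. In view of (\ref{eq:Zr}), it remains to prove that $\ln J\ge-d^2\eta(\Delta)-O(d\ln d)$.

\emph{Step 3: a bound on $J$ for all $\Delta$.} The function $x-\ln y(x)$ is increasing, so $V(x)\ge V(\ln y)$. Moreover $\sqrt{y(1-y)}\,\dd x\ge y^{-1/2}\dd y$, and $x<K$ means $y<z$. Rescaling $y$ by $z$ and using (\ref{eq:andreief}),
\[
 J\ge z^{d^2/2}\,\Bigl|\det\Bigl[\frac{j!}{(i+\frac12)^{j+1}}\Bigr]_{i,j=0}^{d-1}\Bigr|
 =z^{d^2/2}\,c_d^2\prod_{i=0}^{d-1}(i+\tfrac12)^{-d}=z^{d^2/2}e^{-d^2/2+O(d)} .
\]
As $\Delta\le\ln d$, this gives $\ln J\ge-d^2(1+\Delta)/2-O(d\ln d)$.

\emph{Step 4: a bound on $J$ for $\Delta\le1/6$.} In this range $1/z-1\le2\Delta$, so $K\ge\ln(1/(2\Delta))>1$. We map $\mathbb R$ onto $(-\infty,K)$ by
\[
 \chi(x)=x\quad(x\le0),\qquad \chi(x)=K(1-e^{-x/K})\quad(x\ge0).
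\]
The derivative $\chi'$ is nonincreasing, and $1\ge\chi'(x)\ge(1-y(x))^{1/K}$. The function $y'=y(1-y)$ decreases in $|x|$, and $|\chi(x)|\le|x|$, so $y'(\chi(x))\ge y'(x)$.

Now replace each $x_j$ by $\chi(x_j)$ in the integral $J$. The square roots do not decrease. For $i<j$, each of the differences $x_j-x_i$ and $y_j-y_i$ is multiplied by at least $\chi'(x_j)$. Including the Jacobian, the integrand is multiplied by at least $\prod_j\chi'(x_j)^{2j-1}$. With $\beta=2d/K$ it follows that
\[
 J\ge\int_{x_1<\dots<x_d}V(x)V(y)\prod_jy_j^{1/2}(1-y_j)^{\beta+1/2}\,\dd x .
\]
By (\ref{eq:andreief}), this integral is the Wronskian at $s=0$ of the functions
\[
 \int_{\mathbb R}e^{sx}y^{i+1/2}(1-y)^{\beta+1/2}\dd x
 =\frac{\Gamma(s+i+\frac12)\Gamma(\beta+\frac12-s)}{\Gamma(\beta+1+i)},\qquad 0\le i<d .
\]
The $i$th numerator is $F(s)=\Gamma(s+\frac12)\Gamma(\beta+\frac12-s)$ times a monic polynomial of degree $i$. The numerators therefore have Wronskian $c_dF^d$, and
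\[
 J\ge\Bigl(\frac{\sqrt\pi\,\Gamma(\beta+\frac12)}{\Gamma(\beta+1)}\Bigr)^{d}\;\prod_{i=0}^{d-1}\prod_{j=1}^i\Bigl(1+\frac\beta j\Bigr)^{-1}.
\]
The first factor is at least $e^{-O(d\ln d)}$, since $\Gamma(\beta+1)\le\sqrt{\beta+1/2}\;\Gamma(\beta+\frac12)$ and $\beta\le2d$. For the second, $\sum_{j\le i}\ln(1+\beta/j)\le\int_0^d\ln(1+\beta/x)\,\dd x=d\,g(\beta/d)$. Thus $\ln J\ge-d^2g(2/K)-O(d\ln d)$. Since $g$ is increasing, the proof is complete.
\end{IEEEproof}

\section{Application to the information bottleneck function}
\label{sec:IB}
The next lemma converts these estimates into alphabet sizes. Part (a) merges values of an optimal $W$, as in \cite{HW}, but measures the loss in relative entropy. Part (b) is the usual converse of rate-distortion theory \cite{Berger}.

\begin{lemma}\label{lem:reduction}
(a) Suppose that a random state $\sigma$ satisfies $\Pr\{D(\rho\|\sigma)\le u\}\ge b(u)$ for all $\rho$ and $u$. If $M$ is a positive integer with $\int_0^{\ln d}e^{-Mb(u)}\dd u\le\Delta$, then $N(d,\Delta)\le M+1$.

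(b) For every random state $\rho$ and every $n>0$,
\[
 N(d,\Delta)\,\sup_\sigma\EE\,e^{-nD(\rho\|\sigma)}\ge e^{-n\Delta}.
\]
\end{lemma}
\begin{IEEEproof}
Let $W$ be generated from $X$, and let $\rho_w$ be the state of $Y$ given $W=w$. Expanding the relative entropies shows that, for any states $\sigma_w$,
\begin{equation}\label{eq:loss}
 \EE\,D(\rho_X\|\sigma_W)=I(X:Y)-I(W:Y)+\EE\,D(\rho_W\|\sigma_W).
\end{equation}

(a) Let $W$ attain $I_{XY}(R)$. Form a codebook from $\sigma_0=\one/d$ and $M$ independent copies $\sigma_1,\dots,\sigma_M$ of $\sigma$. For each $\rho$, the quantity $\min_iD(\rho\|\sigma_i)$ is at most $\ln d$, and exceeds $u$ with probability at most $e^{-Mb(u)}$. Some codebook therefore has $\EE\min_iD(\rho_W\|\sigma_i)\le\Delta$. Let $W'$ be the minimizing index. It is a function of $W$, so $I(X:W')\le R$. Equation (\ref{eq:loss}) for the pair $(W,W')$ gives $I(W:Y)-I(W':Y)\le\Delta$.

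(b) Partition the state space into finitely many cells. Let $X$ be the cell containing $\rho$, and let $\rho_X=\EE[\rho|X]$. Given $\epsilon>0$, uniform continuity of the entropy lets us choose the cells so that $\EE H(\rho_X)-\EE H(\rho)\le\epsilon$. At $R=H(X)$ we have $I_{XY}(R)=I(X:Y)$. By (\ref{eq:loss}) there is thus a $W$ with at most $N(d,\Delta)$ values and $\EE\,D(\rho_X\|\rho_W)\le\Delta$. As $W$ depends on $\rho$ only through $X$, we get $\EE\,D(\rho\|\rho_W)\le\Delta+\epsilon$. By Jensen's inequality,
\[
 e^{-n(\Delta+\epsilon)}\le\EE\,e^{-nD(\rho\|\rho_W)}\le\sum_w\EE\,e^{-nD(\rho\|\rho_w)} .
\]
Letting $\epsilon\to0$ proves the claim.
\end{IEEEproof}

\medskip
We can now state the main results. The first is sharp for small errors.

\begin{theorem}\label{thm:fine}
For $d\ge2$ and $0<\Delta\le\ln d$, with $\Lambda$ and $\eta$ as in (\ref{eq:Lambda}),
\[
 \Lambda-d^2\eta(\Delta)-O(d\ln d)\le\ln N(d,\Delta)\le\Lambda+O(d\ln d).
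\]
In particular, $\Delta\cdot N(d,\Delta)^{2/(d^2-1)}\to1$ whenever $\Delta\to0$ and $d\to\infty$.
\end{theorem}
\begin{IEEEproof}
The lower bound follows from Lemmas~\ref{lem:hard} and \ref{lem:reduction}(b). For the upper bound, let $b(u)=\kappa(1-e^{-u})^{(d^2-1)/2}$ be the bound of Corollary~\ref{cor:ball}, where $\kappa=e^{-O(d\ln d)}$ does not depend on $u$. Put $u_0=(1-1/d)\Delta$. For $u_0\le u\le\ln d$ we have $1-e^{-u}\ge ue^{-u}\ge u/d$, and hence
\[
 \frac{b(u)}{b(u_0)}\ge\frac{1-e^{-u}}{1-e^{-u_0}}\ge\frac u{d\Delta}.
\]
With $M=\lceil d^2/b(u_0)\rceil$, the integral in Lemma~\ref{lem:reduction}(a) is then at most $u_0+\Delta/d=\Delta$. By concavity, $b(u_0)\ge\kappa(1-1/d)^{d^2/2}e^{-\Lambda}$, which gives the upper bound. The limit follows on dividing by $(d^2-1)/2$.
\end{IEEEproof}

\medskip
The second is sharp for large errors.

\begin{theorem}\label{thm:coarse}
For $d\ge2$ and $\Delta>0$,
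\[
 \ln N(d,\Delta)\ge\frac{d\,\lfloor de^{-\Delta-1}\rfloor}{\Delta+2}.
\]
For $4\le\Delta\le\ln d$,
\[
 \ln N(d,\Delta)\le\Bigl(1+O\Bigl(\frac{\ln\Delta}\Delta\Bigr)\Bigr)\frac{d^2e^{-\Delta-1}}{\Delta}.
\]
The ratio of these bounds tends to $1$ whenever $\Delta\to\infty$ and $\ln d-\Delta\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $k=\lfloor de^{-\Delta-1}\rfloor$, which we may assume to be positive. Then $L=\ln(d/k)\ge\Delta+1$, and Lemmas~\ref{lem:flat} and \ref{lem:reduction}(b) give
\[
 \ln N(d,\Delta)\ge dk\,\frac{L-\Delta}{L+1}\ge\frac{dk}{\Delta+2}.
\]
For the upper bound apply Lemma~\ref{lem:spikes} with $u=\Delta-4/\Delta$, so that $u+2/u\le\Delta-1/\Delta$, and let $b$ be its probability bound. With $M=\lceil\ln(\Delta\ln d)/b\rceil$, the integral in Lemma~\ref{lem:reduction}(a) is at most $\Delta-1/\Delta+e^{-Mb}\ln d\le\Delta$. Thus
\[
 \ln N(d,\Delta)\le\frac{d^2e^{-u-1}}{u-\ln u}+O(\ln^2d).
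\]
The first term has the stated form. The second is absorbed in the relative error, because $d^2e^{-\Delta}/\Delta^2\ge d/\ln^2d$.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
For all $d$ and all $0<\Delta\le\ln d-1$,
\[
 \ln N(d,\Delta)=\Theta\Bigl(d^2\ln\Bigl(1+\frac{e^{-\Delta}}\Delta\Bigr)\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:fine} for $\Delta\le4$ and Theorem~\ref{thm:coarse} for $\Delta\ge4$. Below a sufficiently small absolute constant $\Delta_0$, the error terms of Theorem~\ref{thm:fine} are at most $\Lambda/2$, which gives the lower bound. For $\Delta\ge\Delta_0$ use Theorem~\ref{thm:coarse} and the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{IEEEproof}

\medskip
These results also hold in the other intermediate setting of \cite{HW}, where $X$ is quantum and $W$ is the outcome of a measurement. The upper bounds only merge values of $W$, which cannot increase the rate. The lower bounds use classical sources, at a rate where the constraint is void.

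\subsection{Examples}
For a qubit label, Theorem~\ref{thm:fine} gives $N(2,\Delta)=\Theta(\Delta^{-3/2})$ as $\Delta\to0$, whereas the bound of \cite{HW} is of order $(\ln(1/\Delta)/\Delta)^8$. For any fixed $d$, the worst loss with $N$ symbols decays as $N^{-2/(d^2-1)}$. This is the quantum counterpart of the power law of \cite{Tal,KT}.

The error in \cite{HW} at fixed $\epsilon$ is a constant fraction of $\ln d$. If $\Delta=\theta\ln d$ with $0<\theta<1$ fixed and $d\to\infty$, then Theorem~\ref{thm:coarse} gives
\[
 \ln N(d,\theta\ln d)=(1+o(1))\,\frac{d^{2-\theta}}{e\,\theta\ln d}.
\]
The logarithm of the earlier bound is of order $d^2$, so it can be improved by a power of $d$. Still, the optimum exceeds the bound $\ln N=O(d\ln(2/\theta))$ that \cite{HW} gives for a classical label, however close $\theta$ is to $1$.

\section{Quantum bottleneck variable}
\label{sec:quantum}
The converse above conditions on the value of $W$, which is not possible for a quantum memory. Strong subadditivity can replace that step, at the price of the sharp constant. We use Schur--Weyl duality, as in universal quantum coding \cite{Hayashi}, with weights modelled on Shtarkov's normalized maximum likelihood \cite{Shtarkov}.

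\begin{theorem}\label{thm:quantum}
There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $\Delta>0$ there is a classical-quantum source with $\dim Y=d$ such that every channel from $X$ to a quantum system $W$ with $I(W:Y)\ge I(X:Y)-\Delta$ has
\[
 \dim W\ge(c/\Delta)^{(d^2-1)/2}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume $\Delta\le1$. Recall from \cite{FH} that $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal S_\lambda$, where $\mathcal U_\lambda$ and $\mathcal S_\lambda$ are irreducible representations of the unitary and the symmetric group. We write the partitions of $n$ as $0\le\lambda_1\le\dots\le\lambda_d$ and put $\ell_i=\lambda_i+i-1$. The block labelled $\lambda$ has dimension
\[
 m_\lambda=\frac{V(\ell)}{c_d}\cdot\frac{n!\,V(\ell)}{\prod_i\ell_i!}.
\]
Let $\omega_\lambda$ be the product of a pure state of weight $\lambda$ on $\mathcal U_\lambda$ and the maximally mixed state on $\mathcal S_\lambda$. It is permutation invariant, and each of its one-site marginals is $\diag(\lambda/n)$.

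Let $X=(\lambda,U)$, where $\lambda$ has probability $m_\lambda e^{-nH(\lambda/n)}/Q_n$ and $Q_n$ is the normalizing sum. The unitary $U$ is independent of $\lambda$. Its distribution is finitely supported and reproduces the Haar average of conjugation by $U^{\otimes n}$; such a distribution exists by Carath\'eodory's theorem. Given $X$, prepare $Y^n$ in the state $U^{\otimes n}\omega_\lambda U^{\dagger\otimes n}$, and let the label $Y$ be the first factor.

Averaging over $U$ makes each block maximally mixed, so $H(Y^n)=\ln Q_n+nH(Y|X)$. On the other hand, data processing and strong subadditivity give
\[
 H(Y^n)=I(Y^n:W)+H(Y^n|W)\le I(X:W)+nH(Y|W).
\]
Since $I(X:W)\le\ln\dim W$ and $H(Y|W)-H(Y|X)\le\Delta$, we obtain
\begin{equation}\label{eq:Qn}
 \ln\dim W\ge\ln Q_n-n\Delta .
\end{equation}

It remains to choose $n$. Let $k=\lceil1/\Delta\rceil$, and consider the $k^d$ integer vectors with $(2i-1)k\le\ell_i<2ik$. Each has $V(\ell)\ge c_dk^{d(d-1)/2}$, and corresponds to a partition with all $\lambda_i\ge1$ and $k\le n\le2d^2k$. Stirling's formula gives $n!\ge\sqrt n\,(n/e)^n$ and $\ell_i!\le e\,(2dk)^{i-1/2}(\lambda_i/e)^{\lambda_i}$. Therefore
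\[
 m_\lambda e^{-nH(\lambda/n)}\ge\sqrt k\;e^{-d}(2dk)^{-d^2/2}\,c_d\,k^{d^2-d}=e^{-O(d^2)}k^{(d^2+1)/2-d}.
\]
At least $k^d/(2d^2k)$ of these partitions share the same $n$. For this $n$ we have $Q_n\ge e^{-O(d^2)}k^{(d^2-1)/2}$ and $n\Delta\le4d^2$. The claim follows from (\ref{eq:Qn}).
\end{IEEEproof}

\section{Conclusion}
We have determined how far the alphabet bound of Hirche and Winter can be improved for a quantum label and a classical bottleneck. At small error the correct exponent is $(d^2-1)/2$, about a quarter of the earlier one, and the constant in the base tends to $1$ in high dimension. At large error, away from the trivial threshold $\ln d$, the number of nats needed is asymptotic to $d^2e^{-\Delta-1}/\Delta$, and random subspaces are asymptotically the hardest source.

Two questions remain open. For fixed $\Delta$, our bounds determine $d^{-2}\ln N(d,\Delta)$ only up to a constant factor. Theorem~\ref{thm:coarse} shows that its limit cannot be the value $-\frac12\ln(1-e^{-\Delta})$ from the BKM ensemble for every $\Delta$. For a quantum $W$ we have shown that the exponent at small error is unchanged, but not whether the optimal constant is.

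\end{document}
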